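\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\title{Asymptotically sharp bounds on the guaranteed local Bahadur efficiency of EDF distance tests of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We study how far the local Bahadur efficiency of normality tests based on the empirical distribution function (EDF), with maximum likelihood estimators of both parameters, can be raised by changing the distance. A test is judged by its smallest approximate efficiency over close alternatives whose efficient score has mean Hermite degree at most $k$, where $k\to\infty$ and the distance may depend on $k$. For the classical tests this guaranteed efficiency is exponentially small. Its best possible value is asymptotic to $\gamma/(k\log k)$ for weighted supremum tests, to $3/k$ for weighted quadratic tests, and to $3\gamma/k$ for arbitrary monotone seminorms, where $\gamma=1.9623\ldots$ is explicit. The value $3\gamma/k$ is also asymptotically sharp for the local exact efficiency, over all sequences of statistics that are monotone and quasi-convex in the absolute deviation of the EDF from the fitted normal law.
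\end{abstract}
{keywords: Bahadur efficiency, normality test, estimated parameters, maximin test, interpolation inequality}

\section{Introduction}

A standard way of testing normality is to fit a normal distribution function to the sample and to measure its distance from the empirical distribution function (EDF). The Kolmogorov--Smirnov distance gives the Lilliefors test \cite{lilliefors}. Other common choices are the Cram\'er--von Mises and Anderson--Darling \cite{anderson} distances and the centred distances of Watson \cite{watson1961,watson1976}. The effect of estimation on the null distributions was worked out in \cite{kac,durbin,stephens}.

Less is known about efficiency. Arcones \cite{arcones} obtained bounds for the exact Bahadur slopes of Lilliefors and Cram\'er--von Mises type tests. Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{mno} found the local approximate slopes of five EDF tests, computed their efficiencies at six alternatives, and proposed the values as a benchmark. In their table the integral tests do better than the supremum tests, and Watson's centring is usually harmful. Similar calculations for tests based on characteristic functions appear in \cite{ebner,meintanis}.

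This raises the question of how much could be gained by a better distance. For a simple hypothesis, the matching of a test to a given alternative is studied in \cite{gregory} and \cite[Chapter 6]{nikitin}, and particular weights are compared in \cite{cmiel}. It is also well known that no test is sensitive in all directions \cite{janssen}, so a guarantee needs a restriction on the alternatives. As in minimax testing \cite{ingster}, we restrict their roughness.

Let $h$ be the efficient score of a close alternative and $\varphi$ the standard normal density. We assume that $\int h'^2\varphi\le k\int h^2\varphi$. This allows, in particular, every Gram--Charlier direction of degree at most $k$. The smallest local approximate efficiency over this class will be called the guaranteed efficiency. Put
\begin{equation}\label{gamma}
\gamma=\frac14\min_{\pi/2<t\le\pi}t(t-\tan t)=1.9623\ldots
\end{equation}
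We prove that the guaranteed efficiency behaves as follows when $k\to\infty$. In the last four rows the test may depend on $k$.
\begin{center}
\begin{tabular}{l|l}
Cram\'er--von Mises and Watson tests&$\exp(-4k+O(\sqrt k))$\\
Lilliefors, Watson--Darling, Anderson--Darling&$\exp(-2k+O(\sqrt k))$\\
best monotone seminorm after Watson's centring&$\exp(-2k+O(\sqrt k))$\\
best weighted supremum test&$(\gamma+o(1))/(k\log k)$\\
best weighted quadratic test&$(3+o(1))/k$\\
best monotone seminorm&$(3\gamma+o(1))/k$
\end{tabular}
\end{center}
Thus the guarantees of the tests in \cite{mno} can be improved exponentially, up to $(5.887\ldots+o(1))/k$, and no monotone seminorm goes further. The same ceiling holds for the local \emph{exact} efficiency of every sequence of statistics that are monotone and quasi-convex in the absolute deviation. Such statistics may depend arbitrarily on the sample size and need not have a limit law.

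The optimal quadratic weight is a truncation of the weight underlying the statistics of de Wet and Venter \cite{dewet} and del Barrio et al.\ \cite{delbarrio}, and we use its known Hermite diagonalization. The optimal supremum weight standardizes the process, an idea from \cite{anderson}. Oscillating alternatives are a familiar device in minimax theory. The contribution here is the sharp asymptotics in each class, together with a statistic that attains the overall ceiling by integrating local suprema.

Section 2 introduces the statistics and their null behaviour. Section 3 contains the bounds and a numerical comparison with \cite{mno}.

\section{Test statistics}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample with EDF $F_n$. The null hypothesis is that the sample is normal with unknown mean and variance, and $\hat\mu$, $\hat\sigma^2$ denote the maximum likelihood estimators. Put
\[
\eta_n(x)=F_n(\hat\mu+\hat\sigma x)-\Phi(x).
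\]
This process is location and scale invariant, so we take $\mathcal N(0,1)$ as the null law.

We reject for large values of $T(\eta_n)$, where $T$ is a seminorm, with values in $[0,\infty]$, on the bounded c\`adl\`ag functions on $\R$. We call $T$ \emph{bounded} if $T(u)\le C\|u\|_\infty$ for some $C$. Write $\bar u=\int u\varphi$. We consider four classes:
\begin{itemize}
\item \emph{monotone} seminorms, for which $|u|\le|v|$ implies $T(u)\le T(v)$;
\item \emph{quadratic} seminorms, $T(u)^2=\int u^2\,dw$ with a Borel measure $w\ge0$;
\item \emph{supremum} seminorms, $T(u)=\sup_x w(x)|u(x)|$ with a function $w\ge0$;
\item \emph{Watson-type} seminorms, $T(u)=N(u-\bar u)$ with $N$ monotone.
\end{itemize}
The first class contains the second and the third, as well as all weighted $L^p$ and Orlicz norms. The five tests of \cite{mno} correspond to
\begin{gather*}
D(u)=\|u\|_\infty,\qquad \omega(u)^2=\int u^2\varphi,\qquad A(u)^2=\int\frac{u^2\varphi}{\Phi(1-\Phi)},\\
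G(u)=D(u-\bar u),\qquad U(u)=\omega(u-\bar u).
\end{gather*}

The optimal rates will be attained by three bounded seminorms:
\begin{align}
Y_b(u)^2&=\int_{-b}^{b}\frac{u(x)^2}{\varphi(x)}\,dx,\label{Y}\\
W_k(u)^2&=\int_{-B}^{B}\bigg(\sup_{|y-x|<\delta}\frac{u(y)^2}{\varphi(y)}+\frac{x^2+2}{k}\,\frac{u(x)^2}{\varphi(x)}\bigg)dx,\label{W}\\
S_k(u)&=\sup_{|x|\le B+\delta}\frac{|u(x)|}{\sqrt{K_\eta(x,x)}}.\label{S}
\end{align}
Here $\delta=\pi\sqrt{2/k}$, $B=\sqrt k\,(\log k)^{1/4}$, and
\[
K_\eta(x,y)=\Phi(\min(x,y))-\Phi(x)\Phi(y)-\Big(1+\frac{xy}2\Big)\varphi(x)\varphi(y).
\]

\subsection{Asymptotic behaviour}

Under the null hypothesis $\sqrt n\,\eta_n$ converges weakly, in the uniform norm, to a continuous centred Gaussian process $\eta$ that vanishes at $\pm\infty$ and has covariance $K_\eta$; see \cite{durbin,mno}.

Let $\cH$ be the orthogonal complement of $1,x,x^2$ in $L^2(\varphi)$, with norm $\|\cdot\|_\varphi$. Let $\pi_x$ be the projection of the indicator of $(-\infty,x]$ on $\cH$. For $h\in\cH$ put
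\[
u_h(x)=\int_{-\infty}^xh\varphi=\langle h,\pi_x\rangle_\varphi .
\]
Since $K_\eta(x,y)=\langle\pi_x,\pi_y\rangle_\varphi$, the functions $u_h$ form the reproducing kernel space of $\eta$. Define
\[
\sigma_T=\sup\{T(u_h):h\in\cH,\ \|h\|_\varphi\le1\}.
\]
Throughout we consider only seminorms with $0<\sigma_T<\infty$. For $\omega$, $A$ and $U$, the number $\sigma_T^2$ is the largest eigenvalue of the corresponding covariance operator. For a supremum seminorm,
\begin{equation}\label{sigmasup}
\sigma_T=\sup_xw(x)\sqrt{K_\eta(x,x)}.
\end{equation}

The following auxiliary result is of a standard type. Its second part is needed only for exact slopes.

\begin{theorem}\label{null}
Let $T$ be bounded. Under the null hypothesis $\sqrt n\,T(\eta_n)$ converges in distribution to $T(\eta)$, and
\[
\log\mathbf P(T(\eta)>t)\sim-\frac{t^2}{2\sigma_T^2},\qquad t\to\infty.
\]
Moreover,
\begin{equation}\label{ld}
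\limsup_{t\downarrow0}\,\limsup_{n\to\infty}\frac1{nt^2}\log\mathbf P(T(\eta_n)\ge t)\le-\frac1{2\sigma_T^2}.
\end{equation}
\end{theorem}

\begin{proof}
The convergence follows from the continuity of $T$. The variable $T(\eta)$ is a finite supremum of countably many centred Gaussian variables, and the supremum of their variances is $\sigma_T^2$. The tail relation is therefore the theorem of Marcus and Shepp \cite{marcus}.

To prove \eqref{ld}, assume that $T\le\|\cdot\|_\infty$ and fix $\eps\in(0,1/4)$. Call an event negligible if, for every small $t$, its probability is $O(\exp(-nt^2/\sigma_T^2))$. Put $z_1=n^{-1}\sum X_i$ and $z_2=n^{-1}\sum(X_i^2-1)$. By Chernoff's bound, the event $|z_1|+|z_2|>Mt$ is negligible if $M$ is large.

Divide the line into cells by the points $x_j=\Phi^{-1}(j/J)$, $0\le j\le J$. If $\Gamma_n$ is the uniform EDF, then $(\Gamma_n(s)-s)/(1-s)$ is a martingale, with variance $1/(n(J-1))$ at $s=1/J$. Apply Doob's inequality to its exponential. For small $t$, the probability that $F_n-\Phi$ oscillates by more than $\eps t$ on some closed cell is then at most $2J\exp(-n(J-1)\eps^2t^2/9)$. Choose $J\ge\eps^{-2}$ so large that this event is negligible and that $\varphi(x)$ and $x\varphi(x)$ oscillate by at most $\eps/M$ on each cell.

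Let $u^J$ be the step function equal to $u(x_j)$ on $[x_j,x_{j+1})$, and put
\[
\zeta_n(x)=\frac1n\sum_i\pi_x(X_i)=F_n(x)-\Phi(x)+\varphi(x)z_1+\tfrac12x\varphi(x)z_2.
\]
Outside the two negligible events we have, uniformly in $x$,
\[
\eta_n(x)=(F_n-\Phi)(\hat\mu+\hat\sigma x)+\varphi(x)z_1+\tfrac12x\varphi(x)z_2+O(t^2).
\]
For small $t$ the points $x$ and $\hat\mu+\hat\sigma x$ then lie in the same or adjacent cells. Hence $\|\eta_n-\zeta_n^J\|_\infty\le4\eps t$.

The quantity $T(u^J)$ is a seminorm of the vector $(u(x_j))_{0<j<J}$. It is therefore at most $1+\eps$ times the maximum of finitely many linear forms $\ell$ of this vector, each satisfying $|\ell(u)|\le T(u^J)$. For such a form, $\ell(\zeta_n)=n^{-1}\sum g(X_i)$, where $g\in\cH$ grows at most quadratically. By the Cauchy--Schwarz inequality, $\|u_g-u_g^J\|_\infty\le\eps\|g\|_\varphi$, so
\[
\|g\|_\varphi^2=\ell(u_g)\le T(u_g^J)\le(\sigma_T+\eps)\|g\|_\varphi .
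\]
Chernoff's bound for these finitely many means shows that the left side of \eqref{ld} is at most
\[
-\frac{(1-4\eps)^2}{2(1+\eps)^2(\sigma_T+\eps)^2}.
\]
It remains to let $\eps\to0$.
\end{proof}

\section{Bahadur efficiency}

For a distribution function $Q$, let $K(Q)$ be its Kullback--Leibler distance from the normal family. Consider alternatives $Q_\theta$ with mean $\mu(\theta)$ and finite positive variance $\sigma^2(\theta)$. We call the family \emph{regular with efficient score} $h\in\cH\setminus\{0\}$ if, as $\theta\downarrow0$,
\begin{gather*}
2K(Q_\theta)\sim\|h\|_\varphi^2\theta^2,\\
\sup_x\big|Q_\theta(\mu(\theta)+\sigma(\theta)x)-\Phi(x)-\theta u_h(x)\big|=o(\theta).
\end{gather*}
These are the expansions used in \cite{mno}, where $h$ is the projection of the score on $\cH$ and $u_h$ is denoted by $g^\star$. They clearly hold for the densities $\varphi(1+\theta h)$ with bounded $h\in\cH$.

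For bounded $T$, the statistic $T(\eta_n)$ converges almost surely under $Q_\theta$ to a limit $b_T(\theta)=\theta T(u_h)+o(\theta)$. By Theorem \ref{null}, its approximate Bahadur slope \cite{bahadur} is $b_T(\theta)^2/\sigma_T^2$. Dividing by the likelihood ratio benchmark $2K(Q_\theta)$ gives the local approximate efficiency
\begin{equation}\label{eff}
e_T(h)=\frac{T(u_h)^2}{\sigma_T^2\|h\|_\varphi^2}.
\end{equation}
For unbounded $T$ we take \eqref{eff} as the definition; for the Anderson--Darling test it agrees with \cite{mno}. The optimal rates below are attained by bounded seminorms, so they do not depend on whether unbounded ones are admitted.

Let $H_j$ be the Hermite polynomials, orthonormal in $L^2(\varphi)$. The mean Hermite degree of $h=\sum_{j\ge3}c_jH_j$ is
\[
R(h)=\frac{\sum jc_j^2}{\sum c_j^2}=\frac{\|h'\|_\varphi^2}{\|h\|_\varphi^2}\ge3 .
\]
For $k>3$ we define the \emph{guaranteed efficiency}
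\[
m_T(k)=\inf\{e_T(h):h\in\cH\setminus\{0\},\ R(h)\le k\}.
\]

The infimum does not change if $h$ is restricted to $C_c^\infty$, so it is approached by genuine regular families. Indeed, $e_T$ is continuous on $\cH\setminus\{0\}$, adding a suitable small multiple of $H_3$ makes $R(h)<k$, and $C_c^\infty\cap\cH$ is dense in the Sobolev norm. For the densities $\varphi(1+\theta h)$ with such $h$, the number $R(h)$ is the limiting ratio of the relative Fisher information to $2K(Q_\theta)$.

The class of alternatives does not by itself limit the efficiency. Its unit vectors form a compact subset of $\cH$, so there is a finite $\eps$-net for them consisting of unit vectors $h_i\in C_c^\infty\cap\cH$. The bounded seminorm $T(u)=\max_i|\int uh_i'\,dx|$ then has $\sigma_T=1$ and $m_T(k)\ge(1-\eps)^2$. The losses found below are thus caused by the form of the distance.

All proofs use the function $f=u_h/\sqrt\varphi$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dx)$, and we write $T[f]=T(\sqrt\varphi f)$. Put
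\begin{gather*}
\psi_j=H_j\sqrt\varphi,\qquad V(x)=\frac{x^2+2}4,\\
\cL f=-f''+Vf,\qquad \cE(f)=\int(f'^2+Vf^2).
\end{gather*}
Then $\cL\psi_j=(j+1)\psi_j$ and $f=-\sum_{j\ge3}j^{-1/2}c_j\psi_{j-1}$. Hence $h\mapsto f$ maps $\cH$ onto
\[
\cF=\{f:\cE(f)<\infty,\ f\perp\psi_0,\psi_1\},
\]
and
\begin{equation}\label{dict}
\|h\|_\varphi^2=\cE(f),\qquad R(h)=\frac{\|\cL f\|^2}{\cE(f)},\qquad e_T(h)=\frac{T[f]^2}{\sigma_T^2\cE(f)}.
\end{equation}
The eigenfunction expansion and the inequality $\cE(f)\le\|f\|\,\|\cL f\|$ give
\begin{equation}\label{basic}
3\|f\|^2\le\cE(f)\le R(h)\|f\|^2,\qquad f\in\cF .
\end{equation}
The factor $3$ in our results is the smallest eigenvalue of $\cL$ that remains after estimation has removed $\psi_0$ and $\psi_1$.

\subsection{The classical tests and Watson-type tests}

\begin{theorem}\label{classical}
As $k\to\infty$,
\begin{align*}
\log m_T(k)&=-2k+O(\sqrt k)&&\text{for }T=D,\,G,\,A,\\
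\log m_T(k)&=-4k+O(\sqrt k)&&\text{for }T=\omega,\,U.
\end{align*}
The supremum of $m_T(k)$ over all Watson-type seminorms is $\exp(-2k+O(\sqrt k))$.
\end{theorem}

\begin{proof}
Below $C$ denotes absolute constants. First let $T(u)=N(u-\bar u)$ with $N$ monotone. The functions $v_1=(x^2-1)\varphi$ and $v_2=(x^3-3x)\varphi$ are of the form $u_h$, with $\bar v_1=-1/(4\sqrt\pi)$ and $\bar v_2=0$. The function $v_1-\bar v_1$ is nonzero at $0$ and $\pm\sqrt3$, and it has a nonzero limit at infinity. Hence $1\le C(|v_1-\bar v_1|+|v_2|)$ on $\R$, so that $N(1)\le C\sigma_T$. Consequently
\begin{equation}\label{watson}
T(u)\le C\sigma_T\|u\|_\infty .
\end{equation}

\emph{Upper bounds.} Fix a three-dimensional subspace of $C_c^\infty(0,1)$. For every $b\ge1$ it contains a function $g$ with $\|g\|=1$ such that $f=g(\cdot-b)$ is orthogonal to $\psi_0$ and $\psi_1$. By equivalence of norms, $\|f\|_\infty+\|f''\|\le C$. Thus
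\[
\cE(f)\ge b^2/4,\qquad\|\cL f\|\le b^2/4+Cb,
\]
and $R(h)\le b^2/4+Cb$. We can therefore take $b=2\sqrt k-O(1)$ with $R(h)\le k$. For this $f$,
\[
D[f]^2\le C\varphi(b),\qquad A[f]^2\le Cb\,\varphi(b),\qquad U[f]^2\le\omega[f]^2\le\varphi(b)^2 .
\]
Since $\log\varphi(b)=-2k+O(\sqrt k)$, these bounds and \eqref{watson} give all the upper estimates.

\emph{Lower bounds.} Let $R(h)\le k$ and $\|f\|=1$, and now put $b=\sqrt{4k+2}$. By \eqref{basic}, $\int Vf^2\le\cE(f)\le k$. Since $V(b)=k+1$, Markov's inequality gives $\int_{-b}^bf^2\ge1/(k+1)$. Using $\Phi(1-\Phi)\le C\varphi$, we obtain
\[
D[f]^2\ge\frac{\varphi(b)}{2b(k+1)},\quad A[f]^2\ge\frac{\varphi(b)}{C(k+1)},\quad\omega[f]^2\ge\frac{\varphi(b)^2}{k+1}.
\]
Also $G[f]\ge D[f]/2$, because $u_h$ vanishes at infinity.

For $U$, put $g=\bar u_h\varphi^{-1/2}$ and let $d$ be the norm of $f-g$ in $L^2[-b-1,b+1]$. Then $U[f]\ge\varphi(b+1)d$. If $d\le1$, the norm of $g$ on this interval is at most $2$. Since
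\[
\int_0^be^{x^2/2}dx\le2be^{-b/2}\int_0^{b+1}e^{x^2/2}dx,
\]
the norm of $g$ on $[-b,b]$ is then $o(k^{-1/2})$. So in every case $d\ge(1-o(1))k^{-1/2}$. Dividing the squares of all these seminorms by $\cE(f)\le k$ completes the proof.
\end{proof}

The same upper bound shows that $m_T(k)$ is exponentially small for every fixed bounded seminorm. The bounded seminorms that attain polynomial rates must therefore depend on $k$.

\subsection{Quadratic tests}

\begin{theorem}\label{quadratic}
For all $b>0$ and all $h$ with $R(h)<\infty$, the seminorm \eqref{Y} satisfies
\[
e_{Y_b}(h)\ge\frac3{R(h)}-\frac{12}{b^2}.
\]
For all sufficiently large $k$,
\[
\frac3k\le\sup_{T\ \mathrm{quadratic}}m_T(k)\le\frac3{k-5}.
\]
\end{theorem}

\begin{proof}
We have $Y_b[f]^2=\int_{-b}^bf^2$, so $\sigma_{Y_b}^2\le1/3$ by \eqref{basic}. Moreover,
\[
Y_b[f]^2\ge\|f\|^2-\frac4{b^2}\int Vf^2\ge\Big(\frac1{R(h)}-\frac4{b^2}\Big)\cE(f).
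\]
This proves the first assertion, and letting $b\to\infty$ gives the lower bound $3/k$.

Now let $T$ be quadratic with $\sigma_T=1$. The polynomials $H_2$ and $H_3$ have no common zero, so $|\psi_0|+|\psi_1|\le C(|\psi_2|+|\psi_3|)$. Hence $T[\psi_0]$ and $T[\psi_1]$ are bounded by an absolute constant. For any frequency $\nu$,
\[
T[\psi_2\cos\nu x]^2+T[\psi_2\sin\nu x]^2=T[\psi_2]^2\le\cE(\psi_2)=3 .
\]
Choose the one of the two functions for which $T[\cdot]^2\le3/2$, and let $f$ be its orthogonal projection on $\cF$.

Put $\lambda=\nu^2+3$. Then
\[
\cL(\psi_2e^{i\nu x})=(\lambda\psi_2-2i\nu\psi_2')e^{i\nu x},\qquad\|\psi_2'\|^2=5/4.
\]
The projection coefficients, and the oscillating terms in the squared norms, are Fourier transforms of polynomials multiplied by $\varphi$, evaluated at $\nu$ or $2\nu$. Therefore, up to errors $O(e^{-\nu^2/4})$ that are uniform in $T$,
\[
T[f]^2\le\frac32,\qquad\cE(f)=\frac\lambda2,\qquad\|\cL f\|^2=\frac{\lambda^2+5\nu^2}2 .
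\]
Up to exponentially small errors, this gives $R(h)=\lambda+5-15/\lambda$ and $e_T(h)\le3/\lambda$. Taking $\lambda=k-5+1/k$, we get $R(h)\le k$ and $e_T(h)\le3/(k-5)$ for large $k$.
\end{proof}

\subsection{An interpolation inequality}

A quadratic seminorm measures the mean square of a rapid oscillation, whereas a monotone one can measure its amplitude. The possible gain is given by the following inequality of Landau--Kolmogorov type. Related variational problems with periodic minimizers are studied in \cite{mizel}.

\begin{lemma}\label{interp}
Let $f,f',f''\in L^2(\R)$ and $\nu>0$, and put $f^*(x)=\sup_{|y-x|<2\pi/\nu}|f(y)|$. Then
\[
\nu^2\|f'\|^2\le\|f''\|^2+\frac{\nu^4}{4\gamma}\|f^*\|^2 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\nu=1$. Let $I$ be a component of the open set $\{f'\ne0\}$, of length $2t\le\infty$. Put $v=|f'|$ on $I$ and $v=0$ elsewhere. Then $v,v'\in L^2(\R)$ and $\int v\le2\sup_I|f|$. Write $q(v)=\int(v^2-v'^2)$. We claim that
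\begin{equation}\label{onearc}
q(v)\le\frac{\min(2t,2\pi)}{4\gamma}\,\sup_If^2 .
\end{equation}

If $t\le\pi/2$, then $q(v)\le0$ by Wirtinger's inequality for functions vanishing at the end points.

Let $\pi/2<t\le\pi$, and translate $I$ to $(-t,t)$. Put $v_0=\cos x-\cos t$ on $I$, and write $v=\alpha v_0+r$ with $\int r=0$. Since $v_0+v_0''=-\cos t$ and $r(\pm t)=0$, the functions $v_0$ and $r$ are orthogonal with respect to $q$. The periodic Wirtinger inequality gives $q(r)\le0$. Also $q(v_0)=-\cos t\int v_0$ and $\int v_0=2(\sin t-t\cos t)$. Hence
\[
q(v)\le\alpha^2q(v_0)=\frac{(\int v)^2}{2(t-\tan t)}\le\frac{2t}{t(t-\tan t)}\sup_If^2,
\]
and \eqref{onearc} follows from \eqref{gamma}.

If $t>\pi$, we use Nash's inequality on the line with its sharp constant \cite{carlen}:
\[
\|v\|^6\le\frac{27}{16\pi^2}\|v'\|^2\Big(\int|v|\Big)^4.
\]
The maximum of $y-16\pi^2y^3/27$ over $y\ge0$ is $1/(2\pi)$. Thus
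\[
q(v)\le\frac1{2\pi}\Big(\int v\Big)^2\le\frac2\pi\sup_If^2.
\]
This gives \eqref{onearc}, because $4\gamma\le\pi^2$.

For every $y\in I$ we have $f^*\ge|f(y)|$ on a subinterval of $I$ of length at least $\min(2t,2\pi)$. So \eqref{onearc} implies
\[
\int_I(f'^2-f''^2)\le\frac1{4\gamma}\int_I(f^*)^2.
\]
Summing over the components proves the lemma.
\end{proof}

The extremal oscillation is not a sinusoid. The minimum in \eqref{gamma} is attained at an interior point $t_0=2.2467\ldots$, where $\tan2t_0=2t_0$. Write $s=\sin t_0$, $c=\cos t_0$ and $p=s-t_0c$, and define
\[
P(x)=\frac{\sin x-cx}{p}\quad(|x|\le t_0),\qquad P(x+2t_0)=-P(x).
\]
This is a periodic $C^2$ function with mean zero and $\max|P|=1$. The equation for $t_0$ reads $sc=t_0(c^2-s^2)$. It gives $-cp=t_0s^2$, and hence
\begin{gather*}
4\gamma=-\frac{t_0p}c=\frac{p^2}{s^2},\qquad\int_0^{t_0}\sin^2x\,dx=\frac{t_0-sc}2=t_0s^2,\\
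\int_0^{t_0}(\cos x-c)^2dx=\frac{t_0-sc}2-cp=2t_0s^2 .
\end{gather*}
So the mean values of $P'^2$ and $P''^2$ over a period are $1/(2\gamma)$ and $1/(4\gamma)$.

\begin{lemma}\label{modul}
Let $a=a_\nu\in C_c^\infty$ satisfy, as $\nu\to\infty$,
\[
1\le\|a\|=o(\nu),\qquad\|a'\|+\|a''\|=O(1),\qquad\|Va\|=o(\nu^2\|a\|).
\]
Then $g(x)=a(x)P(\nu x)$ satisfies $\langle g,\psi_i\rangle\to0$ for $i=0,1$, and
\begin{equation}\label{modnorms}
\cE(g)\sim\frac{\nu^2\|a\|^2}{2\gamma},\qquad\|\cL g\|^2\sim\frac{\nu^4\|a\|^2}{4\gamma}.
\end{equation}
The relations \eqref{modnorms} remain true after adding to $g$ a linear combination of two fixed Schwartz functions with coefficients tending to zero.
\end{lemma}

\begin{proof}
If $Z$ is continuous and periodic with mean $z$, then integration by parts gives
\[
\Big|\int r(x)(Z(\nu x)-z)\,dx\Big|\le\frac{C_Z}\nu\int|r'|,\qquad r\in C_c^1.
\]
With $Z=P$ and $r=a\psi_i$ this yields $\langle g,\psi_i\rangle=O(\|a\|/\nu)$. By the assumptions,
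\begin{gather*}
\|g'-\nu aP'(\nu\,\cdot)\|=O(1),\qquad\int Vg^2\le\|Va\|\,\|a\|=o(\nu^2\|a\|^2),\\
\|\cL g+\nu^2aP''(\nu\,\cdot)\|=o(\nu^2\|a\|).
\end{gather*}
Now take $r=a^2$, with $Z=P'^2$ and $Z=P''^2$, to obtain \eqref{modnorms}. The last assertion follows from the triangle inequality.
\end{proof}

\subsection{Monotone tests and supremum tests}

We first construct an alternative whose deviation from $\Phi$ is dominated pointwise by that of an alternative carrying much less information.

\begin{lemma}\label{hard}
For every $\eps>0$ and all sufficiently large $k$ there are nonzero $h,h_0\in C_c^1\cap\cH$ such that
\[
R(h)\le k,\qquad|u_h|\le|u_{h_0}|,\qquad\|h_0\|_\varphi^2\le\frac{3\gamma+\eps}k\|h\|_\varphi^2 .
\]
\end{lemma}

\begin{proof}
Fix $\beta\in(0,1)$. By approximating $\psi_2$, choose $a\in C_c^\infty\cap\cF$ with $\|a\|=1$ and $\cE(a)\le3+\beta$. Put $\nu^2=2(1-\beta)k$ and
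\[
f(x)=a(x)\big(P(\nu x)-\alpha_0a(x)\psi_0(x)-\alpha_1a(x)\psi_1(x)\big).
\]
The matrix $(\int a^2\psi_i\psi_j)_{i,j=0,1}$ is invertible, so $\alpha_0$ and $\alpha_1$ can be chosen to make $f\in\cF$. By Lemma \ref{modul}, they tend to zero, and
\[
\cE(f)\sim\frac{(1-\beta)k}\gamma,\qquad\frac{\|\cL f\|^2}{\cE(f)}\sim(1-\beta)k .
\]
Also $|f|\le(1+\beta)|a|$ for large $k$. Let $h$ and $h_0$ correspond to $f$ and $(1+\beta)a$. Then
\[
\limsup_{k\to\infty}\frac{k\|h_0\|_\varphi^2}{\|h\|_\varphi^2}\le\frac{(1+\beta)^2(3+\beta)\gamma}{1-\beta},
\]
which is less than $3\gamma+\eps$ if $\beta$ is small.
\end{proof}

\begin{theorem}\label{main}
As $k\to\infty$,
\begin{align}
\sup_{T\ \mathrm{monotone}}m_T(k)&\sim m_{W_k}(k)\sim\frac{3\gamma}k,\label{mon}\\
\sup_{T\ \mathrm{supremum}}m_T(k)&\sim m_{S_k}(k)\sim\frac{\gamma}{k\log k},\label{sup}
\end{align}
where $W_k$ and $S_k$ are defined in \eqref{W} and \eqref{S}.
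\end{theorem}

\begin{proof}
\emph{Upper bound in \eqref{mon}.} Take $h$ and $h_0$ from Lemma \ref{hard}. For every monotone $T$ we have $T(u_h)\le T(u_{h_0})\le\sigma_T\|h_0\|_\varphi$. Hence $e_T(h)\le(3\gamma+\eps)/k$.

\emph{Lower bound in \eqref{mon}.} Take $\nu^2=2k$ in Lemma \ref{interp}. Then $2\pi/\nu=\delta$ and
\[
W_k[f]^2=\int_{-B}^B\Big((f^*)^2+\frac4kVf^2\Big).
\]
We have
\begin{equation}\label{star}
f^*(x)^2\le f(x)^2+2\int_{x-\delta}^{x+\delta}|ff'|,
\end{equation}
so $\|f^*\|^2\le\|f\|^2+4\delta\|f\|\,\|f'\|$. Together with \eqref{basic} this gives
\begin{equation}\label{sigmaW}
\sigma_{W_k}^2\le\frac13+4\delta+\frac4k=\frac13+o(1).
\end{equation}

Now let $\cE(f)=1$ and $\|\cL f\|^2\le k$. Integration by parts gives
\[
\|\cL f\|^2=\|f''\|^2+\|Vf\|^2+2\int Vf'^2-\tfrac12\|f\|^2,
\]
first for finite sums of the $\psi_j$ and then by closure. In particular,
\begin{equation}\label{apriori}
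\|f''\|^2+\|Vf\|^2\le k+1 .
\end{equation}
By Lemma \ref{interp} and the inequality $\gamma<2$,
\[
2k=2k\|f'\|^2+2k\int Vf^2\le k+1+\frac{k^2}\gamma\int\Big((f^*)^2+\frac4kVf^2\Big).
\]
So the last integral is at least $\gamma(k-1)/k^2$.

It remains to remove the region $|x|>B$. By \eqref{apriori},
\[
\int_{|x|>B-\delta}f^2=O(kB^{-4}),\qquad\frac4k\int_{|x|>B}Vf^2=O(B^{-2}).
\]
Since $\|f'\|\le1$, inequality \eqref{star} yields
\[
\int_{|x|>B}(f^*)^2=O(kB^{-4}+\delta\sqrt k\,B^{-2}).
\]
All these terms are $o(1/k)$. Thus, uniformly over $R(h)\le k$,
\begin{equation}\label{signal}
W_k[f]^2\ge\frac{\gamma-o(1)}k\,\cE(f).
\end{equation}
Together with \eqref{sigmaW}, this proves \eqref{mon}.

\emph{Lower bound in \eqref{sup}.} The function $\kappa(x)=K_\eta(x,x)/\varphi(x)$ is continuous and positive, and $|x|\kappa(x)\to1$ as $|x|\to\infty$. On $[-B-\delta,B+\delta]$ we have $f^2\le S_k[f]^2\kappa$. Hence
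\[
W_k[f]^2\le S_k[f]^2\big((2+o(1))\log B+O(B^2/k)\big)=(1+o(1))S_k[f]^2\log k .
\]
Since $\sigma_{S_k}=1$ by \eqref{sigmasup}, the lower bound follows from \eqref{signal}.

\emph{Upper bound in \eqref{sup}.} By \eqref{sigmasup}, every supremum seminorm satisfies
\[
e_T(h)\le\frac{\sup_x f(x)^2/\kappa(x)}{\cE(f)}.
\]
Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $\beta\in(0,1)$ put $\nu^2=2(1-\beta)k$ and
\[
a(x)=|x|^{-1/2}\chi(x/\nu)\big(1-\chi(x/\log\nu)\big).
\]
Then $\|a\|^2\sim2\log\nu\sim\log k$, while $\|a'\|+\|a''\|=O(1)$ and $\|Va\|=O(\nu^2)$. So Lemma \ref{modul} applies. Let $f$ be the projection of $a(x)P(\nu x)$ on $\cF$. Then
\[
R(h)\sim(1-\beta)k,\qquad\cE(f)\sim\frac{(1-\beta)k\log k}\gamma .
\]
The projection coefficients tend to zero and the functions $\psi_i/\sqrt\kappa$ are bounded, so $\sup f^2/\kappa\le1+o(1)$. Letting $\beta\to0$ completes the proof.
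\end{proof}

\subsection{Exact slopes}

We now show that the ceiling $3\gamma/k$ comes neither from the use of approximate slopes nor from the homogeneity of seminorms. Call a functional $\Psi$ \emph{monotone and quasi-convex} if, for every finite convex combination,
\begin{equation}\label{qc}
|u|\le\sum_i\lambda_i|v_i|\quad\text{implies}\quad\Psi(u)\le\max_i\Psi(v_i).
\end{equation}
Monotone seminorms have this property, and it is preserved by nondecreasing transformations and by suprema. It therefore covers multiscale statistics with additive corrections, and tests that reject when the smallest p-value of a family of monotone seminorms is small.

Let $\Psi_n$ be any sequence of functionals for which $\Psi_n(\eta_n)$ is measurable. Let $L_n$ be the attained level, that is, the null probability of a value at least as large as the observed one. For a sample from $Q$ put
\[
c(Q)=\liminf_{n\to\infty}\Big(-\frac2n\log L_n\Big).
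\]
This is almost surely constant by the Hewitt--Savage law, and it equals the exact Bahadur slope whenever that slope exists.

We use two classical facts. The first is the Bahadur--Raghavachari inequality \cite{raghavachari}: for any sequence of statistics, $\limsup(-2n^{-1}\log L_n)\le2K(Q)$ almost surely under $Q$. The second is the pair of linear bounds for the EDF \cite[Chapter 10]{shorack}. For every $\alpha>0$ there is $C\ge1$ such that, for all $n$ and all continuous $Q$, with probability at least $1-\alpha$,
\begin{equation}\label{linear}
1-F_n\le C(1-Q)\ \text{ on }\R,\qquad1-F_n\ge\frac{1-Q}C\ \text{ on }\{F_n<1\}.
\end{equation}

\begin{theorem}\label{exact}
Let $\eps>0$ and let $k$ be sufficiently large.
\begin{enumerate}
\item[(a)] There is $h\in C_c^1\cap\cH$ with $R(h)\le k$ and the following property. If $Q_\theta$ has density $\varphi(1+\theta h)$, then every sequence of monotone and quasi-convex functionals satisfies
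\[
\limsup_{\theta\downarrow0}\frac{c(Q_\theta)}{2K(Q_\theta)}\le\frac{3\gamma+\eps}k .
\]
\item[(b)] For the statistic $W_k(\eta_n)$ and every regular family with $R(h)\le k$,
\[
\liminf_{\theta\downarrow0}\frac{c(Q_\theta)}{2K(Q_\theta)}\ge\frac{3\gamma-\eps}k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $h$ and $h_0$ from Lemma \ref{hard}, and fix $\beta\in(0,1)$ and a small $\theta>0$. We compare $Q_\theta$ with three other laws, all with mean zero and variance one. The first is
\[
Q^{(0)}=\Phi+\frac{\theta}{1-\beta}\,u_{h_0}.
\]
The other two will control the sampling noise at the zeros of $u_{h_0}$ and in the tails.

Let $E_1$ be the standardized logistic distribution function. The difference $E_1-\Phi$ is analytic and is nonzero for large $|x|$, so it has finitely many zeros. Choose $v\in C_c^\infty$ that is nonzero at these points and satisfies $\int v=\int xv=0$. If $v$ is scaled to be small enough, then $E_2=E_1+v$ is a standardized distribution function, and
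\begin{equation}\label{nozero}
|E_1-\Phi|+|E_2-\Phi|>0\quad\text{on }\R .
\end{equation}
Put $Q^{(i)}=(1-\tau)\Phi+\tau E_i$ for $i=1,2$. By convexity, $K(Q^{(i)})\le\tau K(E_i)<\infty$. We can therefore fix $\tau\in(0,1)$ such that $K(Q^{(i)})\le K(Q^{(0)})$.

Let $\eta_n$ and $\eta_n^{(i)}$ be computed from independent samples from $Q_\theta$ and $Q^{(i)}$. We claim that, with probability tending to one,
\begin{equation}\label{dom}
|\eta_n|\le(1-\beta)|\eta_n^{(0)}|+\frac\beta2|\eta_n^{(1)}|+\frac\beta2|\eta_n^{(2)}|\quad\text{on all of }\R .
\end{equation}
The four processes converge uniformly to $\theta u_h$ and $Q^{(i)}-\Phi$. Since $|u_h|\le|u_{h_0}|$, relation \eqref{nozero} shows that the limits satisfy \eqref{dom} strictly. So \eqref{dom} holds on any fixed compact interval with probability tending to one.

Consider the right tail; the left one is treated in the same way. Write
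\[
\eta_n=1-\Phi-r_n,\qquad\eta_n^{(i)}=1-\Phi-r_n^{(i)},
\]
where $r_n(x)=1-F_n(\hat\mu+\hat\sigma x)$, and likewise for $r_n^{(i)}$. With probability at least $1-4\alpha-o(1)$, all four samples satisfy \eqref{linear} and also $x/2\le\hat\mu+\hat\sigma x\le2x$ for all $x\ge1$. Put $\rho(x)=C(1-\Phi(x/2))$. The laws $Q_\theta$ and $Q^{(0)}$ coincide with $\Phi$ outside a compact set, while $Q^{(1)}$ and $Q^{(2)}$ have exponential tails. Hence there is a nonrandom $x_0$, independent of $n$, such that on this event, for $x\ge x_0$,
\begin{gather*}
\max\big(r_n(x),\,r_n^{(0)}(x),\,1-\Phi(x)\big)\le\rho(x),\\
r_n^{(i)}(x)>0\ \text{ implies }\ r_n^{(i)}(x)\ge(1+2/\beta)\rho(x),\qquad i=1,2 .
\end{gather*}
We may also assume that $r_n^{(1)}(x_0)>0$, since this has probability tending to one.

Let $x\ge x_0$. If $r_n^{(i)}(x)>0$ for $i=1$ or $i=2$, then
\[
\frac\beta2|\eta_n^{(i)}(x)|\ge\rho(x)\ge|\eta_n(x)|.
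\]
Otherwise, as there are almost surely no ties, $r_n^{(1)}(y)=1/n$ for some $y\in[x_0,x)$. Then $\rho(x)\le\rho(y)<1/n$, which forces $r_n(x)=r_n^{(0)}(x)=0$. In this case all four processes equal $1-\Phi(x)$ at $x$. So \eqref{dom} holds at $x$ in both cases. Since $\alpha$ is arbitrary, the claim follows.

By \eqref{qc} and \eqref{dom}, $\Psi_n(\eta_n)\le\max_i\Psi_n(\eta_n^{(i)})$ with probability tending to one. On that event the attained levels satisfy $L_n\ge\min_iL_n^{(i)}$. Applying the Bahadur--Raghavachari inequality to the three auxiliary samples, we get
\[
\mathbf P\Big(-\frac2n\log L_n>2K(Q^{(0)})+t\Big)\to0\quad\text{for every }t>0.
\]
Hence $c(Q_\theta)\le2K(Q^{(0)})$. Finally,
\[
\lim_{\theta\downarrow0}\frac{K(Q^{(0)})}{K(Q_\theta)}=\frac{\|h_0\|_\varphi^2}{(1-\beta)^2\|h\|_\varphi^2}\le\frac{3\gamma+\eps}{(1-\beta)^2k},
\]
and we let $\beta\to0$.

(b) Let $T$ be bounded and $0<t<b_T(\theta)$. Almost surely under $Q_\theta$, the level $L_n$ is eventually at most the null probability of $\{T(\eta_n)\ge t\}$. By \eqref{ld}, the lower limit of $c(Q_\theta)/(2K(Q_\theta))$ is at least $e_T(h)$. It remains to take $T=W_k$ and apply Theorem \ref{main}.
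\end{proof}

The proof of (b) also shows that the lower bounds for $Y_b$ and $S_k$ hold for the local exact efficiency at regular families.

\subsection{Calculation of efficiencies}

The sharp results above concern large $k$, but the lower bound of Theorem \ref{quadratic} is also useful for very smooth alternatives. By \eqref{dict},
\begin{equation}\label{series}
\lim_{b\to\infty}e_{Y_b}(h)=\frac{\sum_{j\ge3}(3/j)c_j^2}{\sum_{j\ge3}c_j^2}.
\end{equation}
Four of the six alternatives in \cite{mno} have explicit Hermite coefficients:
\begin{itemize}
\item the first Ley--Paindaveine alternative has score $2\Phi-1$, and $c_j^2$ is the coefficient of $z^j$ in $(2/\pi)\arcsin(z/2)$;
\item for contamination with $\mathcal N(\mu,1)$ we have $c_j^2=\mu^{2j}/j!$;
\item for contamination with $\mathcal N(0,\sigma^2)$, $\sigma^2<2$, the odd coefficients vanish and $c_{2j}^2=\binom{2j}{j}4^{-j}(\sigma^2-1)^{2j}$.
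\end{itemize}
Table \ref{tab} compares \eqref{series} with the largest of the five efficiencies reported in \cite{mno}. We make no comparison at the other two alternatives of that paper.

\begin{table}[ht]
\centering
\caption{Local approximate Bahadur efficiencies}
\label{tab}
\medskip
\begin{tabular}{c|ccc}
alternative&$R(h)$&best value in \cite{mno}&$Y_b$, $b\to\infty$\\\hline
1st Ley--Paindaveine&3.28&0.891&0.950\\
Contamination with $\mathcal N(1,1)$&3.29&0.464&0.933\\
Contamination with $\mathcal N(0.5,1)$&3.06&0.606&0.984\\
Contamination with $\mathcal N(0,0.5)$&4.54&0.668&0.691
\end{tabular}
\end{table}

These alternatives lie near the smallest possible value $R(h)=3$. For large $k$, the two tendencies observed in \cite{mno} hold for the guaranteed efficiency once the weights are optimized. Quadratic tests gain a factor of order $\log k$ over supremum tests, and Watson's centring causes an exponential loss. With the classical weights, however, the first comparison can be reversed: by Theorem \ref{classical}, the Lilliefors test has an exponentially better guarantee than the Cram\'er--von Mises test.

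\end{document}
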